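# Unique Factorization of Correlated Sources and the Irreversibility of Secure Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gács and Körner showed that the only common randomness which two observers can extract at a positive rate from a finite memoryless pair is what is explicitly present in a single sample. We show that the rest of the pair is just as rigid. Once the common part and the private randomness are set aside, a finite pair factors uniquely into independent *prime* pairs. We prove that two finite memoryless pairs can be coupled so that each observer's two sequences determine each other up to $o(n)$ bits if and only if they have the same common entropy, the same two private entropies, and the same expected multiplicity of every prime. This classifies such pairs up to weak asymptotic isomorphism.

We apply this to secure sampling by two honest-but-curious parties with unlimited classical communication. Two finite correlations, each having at least one prime, can be converted back and forth with no loss of rate if and only if their prime multiplicities are proportional. In particular, a correlation with any prime other than bit oblivious transfer (OT) costs strictly more bit OTs to make than it yields.

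## I. Introduction

Suppose $(X_1,Y_1)$ is independent of $(X_2,Y_2)$. Observers of $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$ can take their correlation apart and recombine pieces from different samples, losing nothing. Is there any other lossless way to recode a correlation? A single source can be recoded into any other of the same entropy. For pairs, Gács and Körner (GK) [3] showed that block coding cannot create a common part.

The isomorphism problem for memoryless pairs was studied by Thouvenot [4] and Marton [5] for stationary codes. Marton [6] also considered *weak asymptotic isomorphism*, a version which tolerates a vanishing rate of error, and found an invariant beyond the entropies. The notion reappears in the asymptotic entropy distance of Matveev and Portegies [7]. To our knowledge, no complete set of invariants was known.

Our motivation comes from cryptography. Prabhakaran and Prabhakaran [1], [2] ask how efficiently one correlation can be securely sampled from another. They bound the rate using the assisted residual information region, whose three axis intercepts are the monotones of Wolf and Wullschleger [8]; see also [9]. A basic question about any such resource is which conversions can be undone. For pure bipartite entanglement all of them can [10]. For secure sampling, bit OT can be turned around at no cost [11], but the known monotones give only necessary conditions for reversibility. Strong restrictions are known when communication is forbidden [12], [13].

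In the first part of the paper we classify all finite memoryless pairs up to weak asymptotic isomorphism. There is one invariant for each prime pair, and three more for common and private randomness. In the second part we use the zero-rate corners of the region of [1] to show that a lossless secure protocol, however interactive, induces such an isomorphism between the prime parts. This determines all reversible conversions.

Exact factorization theorems for finite structures go back to Lovász [14] and McKenzie [15], and our last step, which recognizes a structure from counts of patterns, is in the spirit of [14]. We also use conditionally independent copies as in [16], and Marton's transportation inequality [17]. The main new step is to turn pattern counts into entropies, which survive $o(n)$ bits of error. All proofs are in the appendix.

## II. Preliminaries

A *source* $S=(X,Y)$ is a pair of random variables on finite alphabets, with every letter of positive probability. We write $(X^n,Y^n)$ for $n$ independent samples. Entropies are in bits.

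Let $d(F,G)=H(F|G)+H(G|F)$. For random variables indexed by $n$, write $F\approx G$ if $d(F,G)=o(n)$. Replacing a fixed number of variables by $\approx$-equivalent ones changes any entropy or mutual information among them by $o(n)$.

### A. Assisted Common Information

Let $K$ be the connected component of the bipartite support graph of $(X,Y)$ in which the sample falls. Then $H(K)$ is the GK common information. Let $\bar X$ be $X$ with letters of equal $p(\cdot|x)$ merged, and define $\bar Y$ likewise. Then $K$ is a function of either of these, and
$$p(x,y)=p(\bar x,\bar y)\,p(x|\bar x)\,p(y|\bar y). \tag{1}$$

The assisted residual information region $\mathcal R(S)$ is the increasing hull of the triples $(I(Y;Q|X),I(X;Q|Y),I(X;Y|Q))$ over all $p_{Q|XY}$.

**Proposition 2.1** ([1]; [2, Theorems 2.2–2.4 and Section III-B]). *The region $\mathcal R(S)$ is closed. Its axis intercepts are $H(\bar Y|X)$, $H(\bar X|Y)$ and $I(X;Y|K)$. For every $W$ jointly distributed with $(X^n,Y^n)$,*
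$$\tfrac1n\big(I(Y^n;W|X^n),\,I(X^n;W|Y^n),\,I(X^n;Y^n|W)\big)\in\mathcal R(S).$$

We denote the sum of the three intercepts by
$$J(S)=H(\bar X,\bar Y|K).$$

### B. Prime sources

Two sources are *isomorphic* if they differ by a relabeling of each party's alphabet. In a *product* of sources, each party receives its halves of independent samples. A source is

- *trivial* if both alphabets are singletons;
- *reduced* if $X=\bar X$ and $Y=\bar Y$;
- *connected* if $K$ is constant;
- *indecomposable* if it is not isomorphic to a product of two nontrivial sources.

**Definition 2.1.** A *prime* is a nontrivial, reduced, connected, indecomposable source.

Factors of a reduced connected source are reduced and connected. By induction on the alphabet sizes, such a source is a possibly empty product of primes. This applies to the law of $(\bar X,\bar Y)$ given $K=k$. Fix a factorization for each $k$.

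**Definition 2.2.** The *multiplicity* $\mu_P(S)$ is the expectation, over $K$, of the number of factors isomorphic to the prime $P$. We write $\mu(S)=(\mu_P(S))_P$.

Corollary 3.2 shows that the choice of factorization does not matter. Note that $J(S)=\sum_P\mu_P(S)J(P)$.

### C. Weak asymptotic isomorphism

**Definition 2.3.** Sources $S=(X,Y)$ and $S'=(U,V)$ are *weakly asymptotically isomorphic at ratio* $\rho>0$ if there are $m=\rho n+o(n)$ and couplings of $(X^n,Y^n)$ with $(U^m,V^m)$ such that $X^n\approx U^m$ and $Y^n\approx V^m$.

We write $K'$ for the common part of $S'$.

## III. Classification of Correlated Sources

**Theorem 3.1.** *Finite sources $S=(X,Y)$ and $S'=(U,V)$ are weakly asymptotically isomorphic at ratio $\rho$ if and only if*
$$H(K)=\rho H(K'),\qquad H(X|\bar X)=\rho H(U|\bar U),\qquad H(Y|\bar Y)=\rho H(V|\bar V),$$
*and*
$$\mu(S)=\rho\,\mu(S').$$

Thus common and private randomness can be recoded freely, but no prime can be traded for others.

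**Corollary 3.2.** *The prime factors of a reduced connected source are unique up to order and isomorphism. Two reduced connected sources are weakly asymptotically isomorphic at ratio $1$ if and only if they are isomorphic.*

The heart of the theorem is the following case.

**Proposition 3.3.** *Let $\mathcal P$ be a finite set of pairwise non-isomorphic primes. Let $\alpha_n$ and $\beta_n$ be products of primes from $\mathcal P$, in which $P$ occurs $\mu_Pn+o(n)$ and $\nu_Pn+o(n)$ times respectively. Suppose there are jointly distributed $\mathbf X,\mathbf Y,\mathbf U,\mathbf V$ with*
$$D(p_{\mathbf{XY}}\|\alpha_n)=o(n),\quad D(p_{\mathbf{UV}}\|\beta_n)=o(n),\quad \mathbf X\approx\mathbf U,\quad \mathbf Y\approx\mathbf V.$$
*Then $\mu_P=\nu_P$ for every $P\in\mathcal P$.*

The idea is to run several random walks on the support graph of $\beta_n$ and splice them in pairs, using one hidden coin per coordinate. Given the walks, the entropy of the spliced values counts the coordinates in which the walks disagree. We carry this configuration across the coupling and show that, in a typical prime coordinate of $\alpha_n$, it is again a splice governed by a single coin. The disagreement counts are therefore invariants, and they determine the primes.

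## IV. Cryptographic Application

Alice and Bob hold $X^n$ and $Y^n$. They use private coins and any finite amount of interactive classical communication to produce outputs $\mathbf U$ and $\mathbf V$. Both are honest-but-curious.

A rate $R$ is *achievable* if there are protocols with $m/n\to R$ whose outputs are within $o(1)$ of $(U^m,V^m)$ in total variation and satisfy
$$I(\mathrm{View}_{\rm Alice};\mathbf V|\mathbf U)+I(\mathrm{View}_{\rm Bob};\mathbf U|\mathbf V)=o(n). \tag{2}$$
Let $R(S\to S')$ be the supremum of the achievable rates.

Statistical security implies (2), and the protocol we construct is statistically secure. The results below therefore hold under either definition. Sources with $J=0$ can be sampled without any set up, so we exclude them.

**Theorem 4.1.** *For finite sources with $J(S),J(S')>0$,*
$$R(S\to S')\le \frac{J(S)}{J(S')},$$
*with equality if and only if $\mu(S)$ and $\mu(S')$ are proportional. Consequently,*
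$$R(S\to S')\,R(S'\to S)=1$$
*if and only if $\mu(S)$ and $\mu(S')$ are proportional.*

The inequality is the sum of the three bounds of [8]. The characterization of equality is new. It says that whenever a lossless conversion exists, regrouping prime factors already achieves it.

In the source OT, Alice has two uniform bits $(b_0,b_1)$ and Bob has $(c,b_c)$ for an independent uniform bit $c$. Its intercepts are $(1,1,1)$.

**Corollary 4.2.** *If $J(S)>0$, the OT yield and the OT cost of $S$ satisfy*
$$R(S\to \mathrm{OT})\ \le\ \frac{J(S)}3\ \le\ \frac1{R(\mathrm{OT}\to S)}.$$
*Both inequalities are equalities if OT is the only prime of $S$. Otherwise both are strict.*

Using more standard correlations does not restore reversibility.

**Corollary 4.3.** *For every countable family of sources, there is a pair of bits with $J>0$ which is not reversibly interconvertible with any finite product of members of the family.*

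### A. An Example

**Example 4.1.** Let $S_1$ give Alice a uniform letter out of four, and let $S_2$ give her a letter with law $(\frac12,\frac18,\frac18,\frac18,\frac18)$. In both, Bob sees her letter through an erasure channel with erasure probability $\frac12$.

The sources $S_1$, $S_2$ and OT are reduced and connected. All three have $H(X)=H(Y)=2$, $H(X,Y)=3$ and intercepts $(1,1,1)$. Their alphabet sizes differ, so by Corollary 3.2 their multiplicities differ. Since $J=3$ for each, the multiplicities are not proportional either. All six conversion rates among them are strictly less than $1$.

Our proof uses compactness. It decides whether a conversion loses rate, but gives no numerical estimate of the loss.

## Appendix

**Lemma A.1.** *Let $W$ be jointly distributed with $(X^n,Y^n)$, with $I(Y^n;W|X^n)=o(n)$.*

*(a) If $I(X^n;W|Y^n)=o(n)$, then $I(X^nY^n;W|K^n)=o(n)$.*

*(b) If $I(X^n;Y^n|W)=o(n)$, then $H(\bar X^n|W)=o(n)$.*

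*Proof.* (a) Apply Proposition 2.1 to $(W,K^n)$. The first two coordinates vanish in the limit and the region is closed, so $I(X^n;Y^n|W,K^n)\ge nI(X;Y|K)-o(n)$. Now use
$$I(X^nY^n;W|K^n)=I(Y^n;W|X^n)+I(X^n;W|Y^n)+nI(X;Y|K)-I(X^n;Y^n|W,K^n).$$

(b) Both hypotheses remain true with $\bar X$ in place of $X$. Proposition 2.1 for $(\bar X,Y)$ gives $I(\bar X^n;W|Y^n)\ge nH(\bar X|Y)-o(n)$. Hence
$$H(\bar X^n|W)=H(\bar X^n|W,Y^n)+I(\bar X^n;Y^n|W)=o(n).\qquad\blacksquare$$

**Lemma A.2.** *Let $F$ have $N=O(n)$ coordinates in alphabets of bounded size. Let each $Q(\cdot|c)$ be a product law, and suppose $D(p_{F|C}\|Q\,|\,p_C)=o(n)$. Then $(C,F)$ can be coupled with an $F'$ whose law given $C$ is $Q$, so that $f(F)\approx f(F')$ for every map $f$ acting coordinate by coordinate.*

*Proof.* By Marton's inequality [17], a law at divergence $D$ nats from a product law on $N$ coordinates can be coupled to it with expected Hamming distance at most $\sqrt{ND/2}$. Averaging over $C$ gives expected distance $o(n)$. Apply Fano's inequality in each coordinate. ∎

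### Walks and arrays

The *walk* of a source starts at $\omega_0\sim p_X$. It draws $\omega_t$ from $p_{Y|X}(\cdot|\omega_{t-1})$ for odd $t$ and from $p_{X|Y}(\cdot|\omega_{t-1})$ for even $t$. The walk of a product source is independent across coordinates.

We use walks of length $r=2s$, with $s$ even. Let $\kappa(x,z)$ be the $s$-step kernel on $\mathcal X$. It is reversible with respect to $p_X$. Let $q_x$ be the law of $(\omega_r,\omega_{r-1})$ given $\omega_0=x$.

For a prime $P$ and any $\eta>0$, the following hold for all large even $s$.

- **(W1)** The kernel $\kappa$ has positive entries and distinct rows.
- **(W2)** Each $q_x$ has the same support as $P$, is within $\eta$ of $P$ in total variation, and is indecomposable.

Indeed, the two-step chain is irreducible with positive diagonal, which gives positivity and $q_x\to P$. Its operator has the form $T^*T$, with $T$ the one-step operator, so all its powers have the null space of $T$. Equal rows of $\kappa$ would then give $p(\cdot|x)=p(\cdot|x')$, contradicting reducedness. Finally, the decomposable laws on fixed alphabets form a finite union of closed sets, which misses $P$.

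**Lemma A.3.** *Let $P$ be a prime and let $s$ satisfy (W1) and (W2). Suppose $\omega_0$ and the paths $\omega^{ij}=(\omega^{ij}_1,\dots,\omega^{ij}_r)$, $i,j\in\mathbb N$, satisfy the following.*

- **(E1)** *Their joint law is invariant under finite permutations of the rows and, separately, of the columns.*
- **(E2)** *We have $\omega_0\sim p_X$. Given $\omega_0$, the diagonal paths $\omega^{ii}$ are independent walks of $P$ from $\omega_0$.*
- **(E3)** *For each $t$, the following is a Markov chain:*
$$(\omega_t^{12},\omega_t^{21})-(\omega_t^{11},\omega_t^{22})-(\omega_0,\omega^{11},\omega^{22}).$$

*Put $e^{ij}=(\omega_r^{ij},\omega^{ij}_{r-1})$. Then almost surely either $e^{ij}=e^{ii}$ for all $i,j$, or $e^{ij}=e^{jj}$ for all $i,j$.*

*Proof.* Write $z^{ij}$, $y^{ij}$, $x^{ij}$ for the entries at times $s$, $r-1$, $r$. Call a real function $f$ *additive at time $t$* if almost surely
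$$f(\omega_t^{11})+f(\omega_t^{22})=f(\omega_t^{12})+f(\omega_t^{21}).$$
By (E1), statements about the pair $(11,22)$ also hold with its role and that of $(12,21)$ exchanged.

*Step 1: log-likelihoods are additive at time $s$.* By (E3), the posterior of $\omega_0$ given all four $z$'s equals its posterior given either pair. Thus $\kappa(x,z^{11})\kappa(x,z^{22})$ and $\kappa(x,z^{12})\kappa(x,z^{21})$ are proportional as functions of $x$. Fix $x_*\in\mathcal X$ and put
$$\ell_x(z)=\ln\frac{\kappa(x,z)}{\kappa(x_*,z)},\qquad \mathcal H=\operatorname{span}\{\ell_x:x\in\mathcal X\}.$$
Every $\theta\in\mathcal H$ is additive at time $s$.

*Step 2: the $\{0,1\}$-valued functions additive at time $r$ separate the letters of $\mathcal X$.* Define
$$w(z)=\frac{\kappa(x_*,z)^2}{p_X(z)},\qquad Z(\theta)=\sum_z w(z)e^{\theta(z)}\quad(\theta\in\mathcal H).$$
By reversibility, the midpoint of a walk from $x_0$ to $x$ has law proportional to $w\,e^{\ell_{x_0}+\ell_x}$.

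Condition on $\omega_0$ and the four $x$'s, and take the expectation of both sides of
$$e^{\theta(z^{11})+\theta(z^{22})}=e^{\theta(z^{12})+\theta(z^{21})}.$$
By (E2) and (E3), each side factors. Write $\ell^{ij}=\ell_{x^{ij}}$ and absorb $\ell_{\omega_0}$ into $\theta$. For every quadruple of positive probability we obtain
$$Z(\theta+\ell^{11})Z(\theta+\ell^{22})=c\,Z(\theta+\ell^{12})Z(\theta+\ell^{21})\qquad\text{for all }\theta\in\mathcal H, \tag{3}$$
where $c>0$ does not depend on $\theta$.

The evaluations $\theta\mapsto\theta(z)$ generate a free abelian subgroup $\Gamma\subset\mathcal H^*$ of finite rank. The real span of the functions $e^{\gamma}$, $\gamma\in\Gamma$, is therefore a Laurent polynomial ring. It has unique factorization, and its units are the nonzero multiples of single exponentials.

Translation by $\lambda\in\mathcal H$ is a ring automorphism $g\mapsto g_\lambda$, which multiplies the coefficient of $e^\gamma$ by $e^{\gamma(\lambda)}$. So $g_\lambda$ is an associate of $g$ exactly when $\gamma(\lambda)$ is the same for all exponents $\gamma$ of $g$. Such $\lambda$ form a linear subspace $N_g$.

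Fix an irreducible factor $g$ of $Z$. Record the multiplicities in $Z$ of all its translates as a nonzero element of a group ring:
$$\Delta=\sum_{\lambda\in\mathcal H/N_g}\operatorname{mult}_{g_\lambda}(Z)\,[\lambda]\ \in\ \mathbb Z[\mathcal H/N_g].$$
Translating $Z$ by $\ell$ multiplies $\Delta$ by $[\ell]$. Hence (3) gives
$$\big([\ell^{11}]+[\ell^{22}]-[\ell^{12}]-[\ell^{21}]\big)\Delta=0.$$
The integral group ring of a torsion-free abelian group has no zero divisors, so the first factor vanishes. Each indicator $x\mapsto\mathbf 1\{\ell_x\in\lambda+N_g\}$ is thus additive at time $r$.

Suppose all these indicators, for all factors $g$, agree at $x$ and $x'$. Then translation by $\ell_x-\ell_{x'}$ multiplies $Z$ by a constant. Since $w>0$, the function $\ell_x-\ell_{x'}$ is constant. So $\kappa(x,\cdot)=\kappa(x',\cdot)$, and $x=x'$ by (W1).

*Step 3: the same holds for $\mathcal Y$ at time $r-1$.* Let $\mathcal F$ be the finite set of indicators from Step 2. Define polynomials
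$$\Phi_y(\tau)=\sum_xp(x|y)\prod_{f\in\mathcal F}\tau_f^{f(x)}.$$
Conditioning on the four $y$'s and using (E2), (E3) and Step 2 gives
$$\Phi_{y^{11}}\Phi_{y^{22}}=\Phi_{y^{12}}\Phi_{y^{21}}.$$
Each $\Phi_y$ has degree at most one in each variable, so it has no repeated factor. For every irreducible polynomial $g$, the indicator $y\mapsto\mathbf 1\{g\text{ divides }\Phi_y\}$ is therefore additive.

These indicators determine $\Phi_y$, since $\Phi_y(1,\dots,1)=1$. In turn $\Phi_y$ determines $p(\cdot|y)$, since $\mathcal F$ separates letters. As $P$ is reduced, this determines $y$.

*Step 4: rows or columns.* Call the indicators of Steps 2 and 3 *features*. By (E1), the values of a feature satisfy the additive identity on every $2\times2$ subarray. They therefore have the form $a_i+b_j$. They take at most two values, so $a$ or $b$ is constant.

Let $\Theta$ be the random set of features that do not depend on $j$. The other features do not depend on $i$. Permuting rows or columns does not change $\Theta$. By (E1), (E2) and the Hewitt–Savage zero-one law, $\Theta$ is independent of the diagonal given $\omega_0$.

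Condition on $\omega_0=x_0$ and on $\Theta$. The diagonal entries $e^{ii}$ are still independent with law $q_{x_0}$, and by (E1) every $e^{ij}$ has this law. But $e^{12}$ takes its features in $\Theta$ from $e^{11}$, and its other features from $e^{22}$. So the two groups of features are independent under $q_{x_0}$.

Each feature is a function of one party's letter, and the features separate letters. We have thus written $q_{x_0}$ as a product of two sources. By (W2) one of them is trivial. Hence $e^{ij}$ depends only on $i$ or only on $j$. ∎

### Proof of Proposition 3.3

By Lemma A.2 we may assume that $(\mathbf X,\mathbf Y)\sim\alpha_n$ and $(\mathbf U,\mathbf V)\sim\beta_n$ exactly. Regard all alphabets as subsets of $\mathbb N$. Choose $\eta>0$ so that distinct primes in $\mathcal P$ are more than $4\eta$ apart under every relabeling. Fix $s$ satisfying (W1) and (W2) for all of them.

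*Step 1: coupling the walks.* Let $(A_t,B_t)$, $0\le t\le r$, be the walk of the source $((\mathbf X,\mathbf U),(\mathbf Y,\mathbf V))$. Then $A_t\approx B_t$.

Given $(A_0,B_0)$, compare the law of $(B_1,\dots,B_r)$ with the walk of $\beta_n$ from $B_0$. Their conditional divergence is
$$\sum_tH(B_t|B_{t-1})-H(B_1,\dots,B_r|A_0,B_0)\ \le\ \sum_t I(B_t;A_{t-1}|B_{t-1})=o(n).$$
The same holds with $A$ and $B$ exchanged. Apply Lemma A.2 to each path, with $C=(A_0,B_0)$. We obtain a coupling $\Pi$ in which $A_t\approx B_t$ for every $t$ and, given $(A_0,B_0)$, each path is exactly the walk of its own source from its own starting point.

*Step 2: splicing.* Draw $(A_0,B_0)$. Given these, draw independent walks $B^1,B^2,\dots$ of $\beta_n$ from $B_0$. Toss one independent fair coin for each coordinate of $\beta_n$. Let $B^{ij}$ follow $B^i$ in the coordinates showing heads and $B^j$ in the others.

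Given $(A_0,B_0)$, each $B^{ij}$ is a walk from $B_0$. Independently for each $(i,j)$, draw $A^{ij}$ from the conditional law under $\Pi$ given $(A_0,B_0,B^{ij})$. Then
$$A_0\approx B_0,\qquad A_t^{ij}\approx B_t^{ij}\quad\text{for all }i,j,t. \tag{4}$$

Given the coins and $(A_0,B_0)$, the heads parts and the tails parts of the $B^i$ form two independent i.i.d. sequences. Both arrays therefore satisfy (E1).

*Step 3: passing to one coordinate.* For each $P$ with $\mu_P>0$, read the $A$-array at a uniformly random coordinate of type $P$. Pass to a subsequence along which all finite-dimensional laws converge, for every such $P$. The limits satisfy (E1). We check (E2) and (E3).

Fix $k$. Let $Q$ be the law of a starting point and $k$ conditionally independent walks of $\alpha_n$ from it. This is a product law over coordinates. The divergence of $(A_0,A^{11},\dots,A^{kk})$ from $Q$ equals
$$\sum_{i\le k}H(A^{ii}|A_0)-H(A^{11},\dots,A^{kk}|A_0).$$
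This is $o(n)$ by (4), because the same expression for $B$ is zero. Divergence from a product law is at least the sum of the coordinate divergences, so (E2) holds in the limit.

Now take $k=2$ and put
$$G=(A_0,A^{11},A^{22}),\qquad F=(A^{11}_t,A_t^{22}),\qquad F'=(A_t^{12},A_t^{21}).$$
On the $B$ side, the analogue of $F'$ is a function of the analogue of $F$ and the coins. The coins are independent of $B_0$ and the diagonal paths. So (4) gives $I(F';G|F)=o(n)$, and
$$D(p_{G|FF'}\|Q_{G|F}\,|\,p_{FF'})=I(F';G|F)+D(p_{G|F}\|Q_{G|F}\,|\,p_F)=o(n).$$
The law $Q_{G|F}$ is again a product over coordinates $c$. Superadditivity and convexity of divergence give
$$\sum_c D(p_{G_c|F_cF_c'}\|Q_{G_c|F_c}\,|\,p_{F_cF_c'})=o(n).$$
By Pinsker's inequality, (E3) holds in the limit. Thus Lemma A.3 applies to each limit array.

*Step 4: counting disagreements.* Let $L$ be a finite set of triples $(t,i,j)$ with $t\in\{r-1,r\}$. For walks $\omega^1,\omega^2,\dots$ of $P$ that are independent given a common start $\omega_0\sim p_X$, put
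$$m_P(L)=\Pr\big[\omega_t^i\ne\omega_t^j\text{ for some }(t,i,j)\in L\big].$$
Define
$$W_A=(A_t^{ij})_{(t,i,j)\in L},\qquad D_A=(A_t^{ii},A_t^{jj})_{(t,i,j)\in L},$$
and define $W_B,D_B$ likewise.

On the $B$ side, the coordinates are independent. Given $D_B$, a coordinate of $W_B$ is uniform on two values if it has a disagreement, and is fixed otherwise. Hence
$$H(W_B|D_B)=n\sum_P\nu_P\,m_P(L)+o(n).$$

In a limit array on the $A$ side, Lemma A.3 leaves at most two values if there is a disagreement, and one otherwise. By subadditivity, concavity and continuity of conditional entropy,
$$H(W_A|D_A)\le n\sum_P\mu_P\,m_P(L)+o(n).$$

The two entropies agree up to $o(n)$ by (4). So $\sum_P\nu_Pm_P(L)\le\sum_P\mu_Pm_P(L)$. Repeating the argument with $\alpha_n$ and $\beta_n$ exchanged gives
$$\sum_P(\mu_P-\nu_P)\,m_P(L)=0\qquad\text{for every }L. \tag{5}$$

*Step 5: recovering the primes.* For $L=\{(r,1,j):j\le k\}$, we have $m_P(L)\to1$ as $k\to\infty$, because a prime has at least two letters on each side. Hence $\sum_P(\mu_P-\nu_P)=0$.

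The *pattern* of $k$ walks records which of them agree at time $r-1$ and which agree at time $r$. Let $\pi_{P,k}$ be its law under $P$. The events "all equalities in $L$ hold" are closed under intersection and generate all events concerning the pattern. So (5), with the identity just proved, gives
$$\sum_P\mu_P\,\pi_{P,k}=\sum_P\nu_P\,\pi_{P,k}. \tag{6}$$

The pattern determines the empirical law of the $k$ pairs $(\omega_r^i,\omega^i_{r-1})$ up to relabeling. Consider the event that this law is within $2\eta$ of a relabeling of $P$. By (W2) and the law of large numbers, its probability tends to $1$ under $\pi_{P,k}$, and to $0$ under $\pi_{P',k}$ for $P'\neq P$. Evaluating (6) on this event gives $\mu_P=\nu_P$. ∎

### Removing the common parts

**Lemma A.4.** *Let $S,S'$ be reduced and $m=\rho n+o(n)$. Suppose $(X^n,Y^n)$, $(U^m,V^m)$ and $G$ are jointly distributed, and $G$ determines $K^n$ and $K'^m$. Suppose also that*
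$$I(X^nY^n;G|K^n),\quad I(U^mV^m;G|K'^m),\quad d(X^n,U^m|G),\quad d(Y^n,V^m|G)$$
*are all $o(n)$, where $d(\cdot,\cdot|G)$ conditions both entropies on $G$. Then $\mu(S)=\rho\mu(S')$.*

*Proof.* Given $K^n$, the law of $(X^n,Y^n)$ is a product of primes up to relabeling. The first quantity is the average over $g$ of the divergence of $p_{X^nY^n|G=g}$ from that product. The second is the corresponding average for $S'$.

By Markov's inequality and the law of large numbers, we can choose $g=g_n$ for which both divergences and both distances are $o(n)$, and the numbers of factors $P$ are $n\mu_P(S)+o(n)$ and $n\rho\mu_P(S')+o(n)$. Apply Proposition 3.3 to the joint law given $G=g$. ∎

### Proof of Theorem 3.1

*Necessity.* We have $H(\bar U^m|X^n)=o(n)$ and
$$I(X^n;Y^n|\bar U^m)=I(U^m;V^m|\bar U^m)+o(n)=o(n).$$
Lemma A.1(b) gives $H(\bar X^n|\bar U^m)=o(n)$. By symmetry, $\bar X^n\approx\bar U^m$ and $\bar Y^n\approx\bar V^m$.

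Next, $K'^m$ has entropy $o(n)$ given either $X^n$ or $Y^n$. Lemma A.1(a) gives $H(K'^m|K^n)=o(n)$, and by symmetry $K^n\approx K'^m$. The three entropy identities follow. Lemma A.4 for $(\bar X,\bar Y)$ and $(\bar U,\bar V)$, with $G=(K^n,K'^m)$, gives $\mu(S)=\rho\mu(S')$.

*Sufficiency.* Fix $\delta>0$. Form an independent pool consisting of

- $n(H(K)+\delta)$ shared uniform bits;
- $n(H(X|\bar X)+\delta)$ private uniform bits for Alice and $n(H(Y|\bar Y)+\delta)$ for Bob;
- $n(\mu_P(S)+\delta)$ samples of each prime occurring in $S$.

Let $\Lambda_A,\Lambda_B$ be the two parties' shares of the pool.

The output of a memoryless channel on an i.i.d. input can be generated, with vanishing total variation error, from uniform bits at any rate above its conditional entropy [18]. The parties can therefore generate $K^n$, assemble $(\bar X^n,\bar Y^n)$ from the prime samples, and complete it using (1). Correct the vanishing error by a maximal coupling.

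Then $H(X^n|\Lambda_A)=o(n)$, while $H(\Lambda_A)\le nH(X)+O(\delta n)$. So $d(X^n,\Lambda_A)=O(\delta n)$, and likewise for Bob. By hypothesis the same pool serves for $(U^m,V^m)$ with $m=\lfloor\rho n\rfloor$. Use the triangle inequality for $d$ and let $\delta\to0$ slowly. ∎

### Proof of Corollary 3.2

The proof of Theorem 3.1 holds for any choice of factorizations. Apply it to the identity coupling of a source with itself, factored in two ways. For the second claim, a reduced connected source is the product of its primes, so it is determined by $\mu$. ∎

### Proof of Theorem 4.1

By (1), the parties can pass locally between a source and its reduced form in both directions, preserving (2). We may therefore take $S$ and $S'$ to be reduced.

Consider protocols with $m/n\to R>0$ and transcript $M$. Given $(X^n,M)$, Alice's coins are independent of Bob's sample and coins. Hence $I(\mathbf U;\mathbf V|X^n,M)=0$, and similarly $I(\mathbf U;\mathbf V|Y^n,M)=0$.

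Couple the outputs maximally to an exact sample $(U^m,V^m)$. By Fano's inequality, $\mathbf U\approx U^m$ and $\mathbf V\approx V^m$. Together with (2), this gives
$$I(X^nM;V^m|U^m)=o(n),\qquad I(U^m;V^m|X^nM)=o(n), \tag{7}$$
and the same with the parties exchanged.

Put $G=(M,K^n,K'^m)$. Apply Lemma A.1 to the target source. Part (b), with $W=(X^n,M)$ and then with the parties exchanged, gives
$$H(U^m|X^n,G)+H(V^m|Y^n,G)=o(n). \tag{8}$$
Part (a), with $W=G$, gives
$$I(U^mV^m;G|K'^m)=o(n). \tag{9}$$
Expand $H(X^nY^nU^mV^m|G)$ in both orders and use (8) and (9):
$$nJ(S)-mJ(S')=I(X^nY^n;G|K^n)+H(X^nY^n|U^mV^mG)+o(n). \tag{10}$$
This proves $R\le J(S)/J(S')$.

Suppose $R(S\to S')=\rho:=J(S)/J(S')$. By diagonalization, $\rho$ itself is achievable. Both nonnegative terms on the right of (10) are then $o(n)$. Using (7),
$$H(X^n|U^m,G)=H(X^n|U^m,V^m,G)+I(X^n;V^m|U^m,G)=o(n),$$
and likewise $H(Y^n|V^m,G)=o(n)$. With (8) and (9), all hypotheses of Lemma A.4 hold. So $\mu(S)=\rho\mu(S')$.

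Conversely, suppose $\mu(S)=\rho\mu(S')$, which forces $\rho=J(S)/J(S')$. Take $m=\lfloor Rn\rfloor$ with $R<\rho$. Alice samples $K'^m$ and announces it. Both parties know $K^n$. With probability tending to one, their set up contains enough copies of every prime to assemble the components specified by $K'^m$, and they assign these in a fixed order. The unused copies are independent of the outputs, so the protocol is statistically secure.

Finally, the product of the two rates equals $1$ exactly when both upper bounds are attained. ∎

### Proofs of Corollaries 4.2 and 4.3

A nontrivial reduced connected source has at least two letters on each side, and hence at least three points in its support. A product of two such sources has at least nine. The source OT is reduced and connected with eight support points, so it is prime. Since $J(\mathrm{OT})=3$, Theorem 4.1 gives Corollary 4.2.

By the same count, a pair of uniform bits which differ with probability $p\in(0,\frac12)$ is prime. Different values of $p$ give non-isomorphic primes. A countable family of sources contains only countably many primes, and $\mu$ is additive over products. Choose $p$ whose prime does not occur in the family and apply Theorem 4.1. ∎
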